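# THE EXACT SAMPLE SIZE FOR TESTING INDEPENDENCE IN HIGH DIMENSION WHEN THE GROUPING IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

*Abstract:* Two high-dimensional vectors may depend on each other only through small groups of coordinates whose locations are unknown. Sparse random projections have been proposed as a substitute for knowing these groups. We determine how many observations the problem requires. The vectors have dimension $p$, are $m$-dependent in an unknown arrangement, and contain $p^{\theta+o(1)}$ dependent groups whose laws belong to an arbitrary weakly compact class. The minimax sample size is $\{c^*+o(1)\}\log p$, and we give $c^*$ by a variational formula over partitions of a group. No moment, smoothness or density condition is needed. One permutation test, valid under every null distribution, attains the constant for all classes and all $\theta$. In contrast, for interactions of order three or more, kernel statistics can require a sample size polynomial in $p$, even when the kernels or projections are learned from the marginal samples.

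*Key words and phrases:* Detection boundary, high dimension, independence test, permutation test, random projections, unknown grouping.

## 1. Introduction

Let $X$ and $Y$ be random vectors in $\mathbb R^p$. From $n$ independent copies of $(X,Y)$ we wish to test

$$
\mathrm H_0:P_{XY}=P_XP_Y\qquad\text{against}\qquad \mathrm H_1:P_{XY}\ne P_XP_Y. \tag{1.1}
$$

Distance covariance (Székely et al. (2007)) and the Hilbert–Schmidt independence criterion (Gretton et al. (2007)) characterize independence in every fixed dimension. When $p$ is large relative to $n$, they respond essentially to covariances alone (Zhu et al. (2020)). Zhu et al. (2020) therefore aggregate over pairs of coordinates, and Chakraborty and Zhang (2021) aggregate over prescribed groups. Since a suitable grouping is rarely available, Chen and Xu (2022) select coordinates at random through sparse Gaussian projections. They analyze the power of their criterion, KPIC, when each coordinate of $Y$ is a function of one coordinate of $X$.

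This work leaves two questions. How many observations are needed when the grouping is unknown and the dependence within groups is arbitrary? Can some choice of projections or kernels achieve that number?

The closest optimality results treat special structures. Ramdas et al. (2016) and Han and Shen (2021) consider Gaussian alternatives, and Han et al. (2017) obtain rate-optimal rank tests for sparse pairwise dependence. If every coordinate of $X$ is paired with one coordinate of $Y$ and the pairs are i.i.d., transposing the data gives the broken sample problem. For that problem and its variants, see Bai and Hsing (2005), Elimelech and Huleihel (2024), Jiao et al. (2025) and Gong et al. (2026). Sharp constants for sparse signals among independent observations are due to Ingster (1997), Donoho and Jin (2004) and Cai and Wu (2014). In our problem the candidate groups overlap, and the null distribution has an unknown group structure of its own.

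We answer both questions.

- We find the minimax sample size with its leading constant, for arbitrary group laws and arbitrary locally dependent nuisance coordinates. For example, suppose there are $s=p^{\theta+o(1)}$ groups of $r$ coordinates, each carrying mutual information at least $\iota$ between $X$ and $Y$. In the least favorable case the threshold is
$$n=\{r-2\theta+o(1)\}\,\iota^{-1}\log p.$$
- We construct one test that attains the threshold without knowing the groups, their size, their number or their laws. Its level is controlled in finite samples under all of $\mathrm H_0$.
- We show that no choice of projection distribution or kernel gives the standardized kernel test a logarithmic sample size against all such alternatives.

Section 2 describes the alternatives. Section 3 defines the constant and the test. Section 4 states the main results, and Section 5 gives examples. The proofs are in the Supplementary Materials below.

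**Notation.** Write $[r]=\{1,\dots,r\}$, and let $D(\cdot\|\cdot)$ be the Kullback–Leibler divergence. For a law $\tau$ on $\mathbb R^S$, let $\tau_B$ be its marginal on $B\subset S$. For a partition $\pi$ of $S$ with $|\pi|$ blocks, put

$$
I_\pi(\tau)=D\Big(\tau\,\Big\|\bigotimes_{B\in\pi}\tau_B\Big)=\min_{(R_B)}D\Big(\tau\,\Big\|\bigotimes_{B\in\pi}R_B\Big). \tag{1.2}
$$

If $\pi'$ is obtained by splitting a block $B$ of $\pi$ according to a partition $\varpi$, the chain rule gives

$$
I_{\pi'}(\tau)=I_\pi(\tau)+I_\varpi(\tau_B). \tag{1.3}
$$

A *column* is the vector of observed values of one coordinate, and a *row* is one observation. Limits are taken as $p\to\infty$, and $C$ denotes constants independent of $n$ and $p$.

## 2. Overview of Grouped Alternatives

A graph on the $2p$ coordinates of $(X,Y)$ is a *dependency graph* if any two disjoint sets of coordinates with no edge between them are independent. Having a dependency graph of small degree is the order-free form of $m$-dependence.

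Fix $a,b\ge1$ and put $r=a+b$. A *group* is an ordered tuple of $a$ distinct coordinates of $X$ and $b$ distinct coordinates of $Y$. Let $\mathcal P$ be a nonempty set of laws of $(\xi,\eta)\in\mathbb R^a\times\mathbb R^b$. Define $\mathcal A_p(\mathcal P,s,m)$ as the set of laws of $(X,Y)$ that

- have a dependency graph of maximum degree at most $m$, and
- contain $s$ disjoint groups, each with a law in $\mathcal P$.

The graph and the groups are unknown. Different groups may have different laws, and the other coordinates are subject only to the degree bound. We use the following conditions.

**(A1)** $\mathcal P$ is fixed and weakly compact, and $\xi$ and $\eta$ are dependent under every $P\in\mathcal P$.

**(A2)** $s=p^{\theta+o(1)}$ for some $\theta\in(0,1]$, $rs\le p/2$, and $r\le m=p^{o(1)}$.

For instance, (A1) holds for all laws on $[0,1]^r$ whose distance covariance is at least a given positive number. It also holds for any single dependent law.

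## 3. The Proposed Test Statistic

### 3.1 The critical constant

Call $S\subset[r]$ *mixed* if both $S_X=S\cap[a]$ and $S_Y=S\setminus[a]$ are nonempty. Call it *dependent* under $P$ if it is mixed and $P_S\ne P_{S_X}\otimes P_{S_Y}$. Let $\Pi(S)$ be the set of partitions of $S$ with no mixed block.

Say that $c>0$ is *sufficient* for $P$ if there are a mixed set $S$ and a law $\tau$ on $\mathbb R^S$ such that

$$
2\{\theta-cD(\tau\|P_S)\}>\max\Big[0,\ \max_{\pi\in\Pi(S)}\{|\pi|-cI_\pi(\tau)\}\Big]. \tag{3.1}
$$

The value $I_\pi(\tau)=\infty$ is allowed. Define

$$
c^*(P,\theta)=\inf\{c: c\text{ is sufficient for }P\},\qquad
c^*(\mathcal P,\theta)=\sup_{P\in\mathcal P}c^*(P,\theta).
$$

To interpret (3.1), take discrete data and $n=c\log p$. About $p^{\theta-cD(\tau\|P_S)}$ of the dependent groups have empirical distribution $\tau$ on $S$. Under independence, the same empirical distribution can be assembled by chance from $|\pi|$ unrelated pieces, in up to $p^{|\pi|-cI_\pi(\tau)}$ ways. Condition (3.1) asks that the first count diverge and exceed the square root of the second.

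Let $r_0(P)$ be the smallest size of a dependent set. We call it the *order* of the interaction.

**Proposition 1.** *Let $\xi$ and $\eta$ be dependent under $P$, with mutual information $I_P(\xi;\eta)$. Then*

$$c^*(P,\theta)\le\frac{r-2\theta}{I_P(\xi;\eta)}.$$

*If $P$ has a density $L$ with respect to the product of its $r$ coordinate marginals and $E_PL<\infty$, then*

$$c^*(P,\theta)\ge\frac{r_0(P)-2\theta}{\log E_PL}.$$

### 3.2 The proposed statistic

Draw $U$ uniformly from $[0,1]$, independently of the data. Let $q_k$ be the quantizer with cut points $U+j2^{-k}$, $|j|\le k2^k$.

For $k,N\in[n]$, apply $q_k$ to every entry of the first $N$ rows. A *table* $\tau$ consists of integers $a',b'\in[k]$ and a possible empirical distribution of $N$ quantized points with $a'+b'$ coordinates. Let $t_{k,N}$ be the number of tables. For fixed $k$, it is at most polynomial in $N$.

For a permutation $g$ of $[N]$, define

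$$
T_\tau(g)=\sum_{I,J}\mathbb I\{(X_I,gY_J)\text{ has empirical distribution }\tau\}.
$$

Here $I$ and $J$ run over ordered tuples of $a'$ and $b'$ distinct coordinates, $X_I$ and $Y_J$ are the corresponding quantized columns, and $g$ permutes the rows of $Y_J$. Thus $T_\tau$ counts the sets of coordinates that display a given contingency table. Its permutation $p$-value is

$$
\hat p_\tau=\frac1{N!}\#\{g:T_\tau(g)\ge T_\tau(\mathrm{id})\}.
$$

For $\alpha\in(0,1)$, the test $\phi_{n,\alpha}$ rejects when

$$
\hat p_\tau\le\frac{\alpha}{k(k+1)N(N+1)t_{k,N}}\quad\text{for some }k,N,\tau. \tag{3.2}
$$

## 4. Asymptotic Properties

### 4.1 Validity under the null

**Proposition 2.** *If $X$ and $Y$ are independent, then $E\phi_{n,\alpha}\le\alpha$ for all $n$ and $p$.*

### 4.2 Power analysis

The next two theorems are the main result.

**Theorem 1.** *Suppose (A1)–(A2) hold and $\liminf n/\log p>c^*(\mathcal P,\theta)$. Then*

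$$\inf_{F\in\mathcal A_p(\mathcal P,s,m)}E_F\phi_{n,\alpha}\to1.$$

**Theorem 2.** *Suppose (A1)–(A2) hold and $\limsup n/\log p<c^*(\mathcal P,\theta)$. Let $\psi_p$ be any tests that have level $\alpha$ under all null laws with a dependency graph of degree at most $m$. Then*

$$\limsup_{p\to\infty}\ \inf_{F\in\mathcal A_p(\mathcal P,s,m)}E_F\psi_p\le\alpha.$$

The tests in Theorem 2 may depend on $\mathcal P$, $s$ and $m$, whereas $\phi_{n,\alpha}$ does not. Adaptation therefore costs nothing in the leading constant, and neither does validity under all of $\mathrm H_0$.

For $\iota>0$, let $P_\iota$ be the uniform law on $\{z\in[0,1)^r:\sum_i z_i \bmod 1<e^{-\iota}\}$. It satisfies $r_0=r$ and $I_{P_\iota}(\xi;\eta)=\log E_{P_\iota}L=\iota$. The two bounds of Proposition 1 then coincide, which proves the following.

**Corollary 1.** *Suppose (A1)–(A2) hold, every law in $\mathcal P$ has mutual information at least $\iota$, and $P_\iota\in\mathcal P$. Then $c^*(\mathcal P,\theta)=(r-2\theta)/\iota$.*

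**Remark 1.** If $\theta=1$ and $r_0(P)=2$, taking a dependent pair $S$ and $\tau=P_S$ gives $c^*(P,1)=0$. The coordinatewise alternatives of Chen and Xu (2022) are of this kind. If $r_0(P)\ge3$ and $E_PL<\infty$, the constant is positive even when a fixed fraction of all coordinates takes part in the dependence.

### 4.3 Comparison with kernel statistics

Suppose that under $P$ the coordinates of $\xi$ are i.i.d., and so are those of $\eta$. Place $s$ independent groups with law $P$ at uniformly random disjoint locations, the same for all rows. Let all remaining coordinates be independent, with the marginal law of their side. Let $E_1$ and $\Pr_1$ average over the locations and the data. Write $\mathbf X,\mathbf Y$ for the two samples.

Let $K(\mathbf X)$ and $L(\mathbf Y)$ be any symmetric $n\times n$ matrices that are equivariant under reordering of the observations, with $n\ge4$. Let $\tilde K,\tilde L$ be their U-centered versions, that is, their orthogonal projections onto the symmetric matrices with zero diagonal and zero row sums. The statistic standardized by its permutation variance is

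$$
Z_n=\sqrt{\frac{n(n-3)}2}\,\frac{\langle\tilde K,\tilde L\rangle}{\|\tilde K\|_F\|\tilde L\|_F},
$$

with $0/0=0$. Each matrix may use bandwidths, groups, projections or features learned from its own sample.

**Theorem 3.** *Let $rs\le p/2$. There is a constant $C_r$ such that, with $\rho=C_rsp^{-r_0(P)/2}$, all square-integrable functions $A(\mathbf X)$, $B(\mathbf Y)$ with values in a Euclidean space satisfy*

$$
|E_1\langle A,B\rangle-\langle EA,EB\rangle|\le\rho\,(E\|A\|^2E\|B\|^2)^{1/2} \tag{4.1}
$$

*for every $n$. Consequently $|E_1Z_n|\le n\rho$. If $n^2\rho\to0$, then $\limsup\Pr_1(Z_n>z)\le(1+z^2)^{-1}$ for every $z>0$.*

Apply (4.1) to the double-centered projection kernels of Chen and Xu (2022). For any choice of the two projection distributions, their signal-to-noise ratio (4.11) is at most $n\rho$ for some location of the groups. It can therefore diverge uniformly only if $n\gg p^{r_0/2}/s$. For $r_0\ge3$ this is a positive power of $p$, while Theorem 1 needs $O(\log p)$ observations.

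**Remark 2.** The exponent in the power bound of Theorem 3 is half of that in its mean bound, and we do not claim it is sharp. The test (3.2) enumerates sets of coordinates. It establishes what is statistically possible, and we make no claim of computational optimality.

## 5. Examples

**Example 5.1 (a noisy product).** Let $r\ge3$, let $\xi_1,\dots,\xi_{r-1}$ be independent uniform signs, and let $\eta$ be their product, flipped with probability $\varepsilon\in(0,1/2)$. Only $S=[r]$ is dependent.

Both $-D(\tau\|P)$ and $I_\pi(\tau)-2D(\tau\|P)$ are concave in $\tau$; see (S3.2). Averaging over sign symmetries, we may restrict $\tau$ to the same model with another flip probability $e$. Put

$$d(e)=D\{\mathrm{Ber}(e)\|\mathrm{Ber}(\varepsilon)\},\qquad j(e)=D\{\mathrm{Ber}(e)\|\mathrm{Ber}(1/2)\}.$$

Then

$$
c^*(P,\theta)=\inf\Big\{\frac{r-2\theta}{j(e)-2d(e)}:\ \theta j(e)>r\,d(e)\Big\}.
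$$

The denominator has maximum $\log\{1+(1-2\varepsilon)^2\}$, attained at $e=\varepsilon^2/\{\varepsilon^2+(1-\varepsilon)^2\}$. For $r=3$, $s\asymp p$ and $\varepsilon=0.1$, this value of $e$ is feasible, and the threshold is about $2.02\log p$. For the same alternative, the worst-case signal-to-noise ratio of KPIC tends to zero whenever $n=o(\sqrt p)$.

**Example 5.2 (dependence within $X$).** Take $r=3$ above. Let the two $X$-coordinates also encode a common label, uniform on $M$ values and independent of the signs. The same symmetrization reduces (3.1) to

$$
c\,d(e)<\theta,\qquad c\{j(e)-2d(e)\}>\max(2,\ 3-c\log M)-2\theta.
$$

The label carries no information about $Y$, but it lowers the threshold by revealing which coordinates belong together. For $\theta<1$ and large $M$, the two-block partition determines the constant. Thus the maximum over partitions in (3.1) cannot be replaced by the finest partition.

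## Supplementary Materials

### S1. Proofs of Propositions 1 and 2

We first show that

$$
\text{(3.1) can hold only if } S \text{ is dependent.} \tag{S1.1}
$$

For $\pi=\{S_X,S_Y\}$, (3.1) and $\theta\le1$ give $I_\pi(\tau)>2D(\tau\|P_S)$. If $P_S$ were a product across the two sides, (1.2) would give $I_\pi(\tau)\le D(\tau\|P_S)$, a contradiction.

*Proof of Proposition 1.* For the upper bound, take $S=[r]$ and $\tau=P$. Every $\pi\in\Pi(S)$ has $|\pi|\le r$ and, by (1.3), $I_\pi(P)\ge I_P(\xi;\eta)$.

For the lower bound, suppose (3.1) holds. Then $|S|\ge r_0(P)$ by (S1.1). Let $\pi$ be the partition into singletons and $L_S=dP_S/d\bigotimes_{i\in S}P_i$. By (1.2) and the Gibbs variational inequality,

$$
I_\pi(\tau)-2D(\tau\|P_S)\le\int\log L_S\,d\tau-D(\tau\|P_S)\le\log E_PL_S\le\log E_PL.
$$

The last step holds because marginalization decreases the $\chi^2$ divergence. Hence $r_0(P)-2\theta<c\log E_PL$. $\square$

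*Proof of Proposition 2.* Given $U$, each $\hat p_\tau$ is a valid permutation $p$-value under $\mathrm H_0$. The thresholds in (3.2) sum to at most $\alpha$. $\square$

### S2. Proof of Theorem 1

On a fixed finite alphabet, the number of sequences of length $N$ with empirical distribution $\tau$ lies between $(N+1)^{-C}e^{NH(\tau)}$ and $e^{NH(\tau)}$, where $H$ is entropy. An i.i.d. sample from $R$ has this empirical distribution with probability at least $(N+1)^{-C}e^{-ND(\tau\|R)}$ (Cover and Thomas (2006), Section 11.1).

**Lemma S1.** *Let $W_0,\dots,W_l$ be independent arrays with $N$ rows on a fixed finite alphabet, indexed by the blocks of a partition $\pi$. Suppose each of $W_1,\dots,W_l$ has exchangeable rows. Given $W_0$, the probability that their joint empirical distribution is $\tau$ is at most $(N+1)^Ce^{-NI_\pi(\tau)}$.*

*Proof.* Condition also on the empirical distributions of $W_1,\dots,W_l$. Each array is then uniform among those with its empirical distribution. The probability is zero unless all marginals agree with those of $\tau$. In that case it equals $\nu(\tau)/\prod_{B\in\pi}\nu(\tau_B)$, where $\nu$ counts sequences with a given empirical distribution. Apply the bounds above. $\square$

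**Step 1: choosing a table.** It suffices to show that every sequence of alternatives has a subsequence along which the power tends to one.

Consider the empirical measure, on the compact metric space $\mathcal P$, of the $s$ group laws. Pass to a subsequence along which it converges, and take $P$ in the support of the limit. By a diagonal argument, we can select at least $s/\log p$ groups whose laws converge weakly to $P$, uniformly over the selected groups.

For almost every $U$, no cut point is an atom of a coordinate of $P$. Fix such a $U$. By dominated convergence, it is enough to show that the power given $U$ tends to one.

Choose a sufficient $c<\liminf n/\log p$, and $(S,\tau)$ satisfying (3.1). Quantization does not increase $D(\tau\|P_S)$. The quantized $I_\pi(\tau)$ increases to $I_\pi(\tau)$ as $k\to\infty$, because the quantizers are nested and generate the Borel sets. So (3.1) holds after quantization at some fixed $k\ge r$. From now on all laws and data are quantized at this level.

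For mixed $A\subset S$, put

$$
\beta(A)=\max_{\pi\in\Pi(A)}\{|\pi|-cI_\pi(\tau_A)\}.
$$

Replace $S$ by a mixed subset minimizing $\beta$, and $\tau$ by its marginal there. This preserves (3.1), since neither $\beta$ nor the divergence increases.

Let $A\subset S$ be mixed, and let $\varpi$ partition $S\setminus A$ into unmixed blocks. By (1.3),

$$\beta(S)\ge\beta(A)+|\varpi|-cI_{\varpi\cup\{A\}}(\tau).$$

Since $\beta(S)\le\beta(A)$, it follows that

$$
|\varpi|-cI_{\varpi\cup\{A\}}(\tau)\le0. \tag{S2.1}
$$

Write $\beta=\beta(S)$. By (3.1), we can choose $\mu$ with

$$
0<\mu<\theta-cD(\tau\|P_S),\qquad \beta<2\mu .
$$

As $\mu<1$, we also have $\beta-1<\mu$.

Put $N=\lfloor c\log p\rfloor$. For large $p$, both $k$ and $N$ are at most $n$. Choose tables $\tau_N\to\tau$ supported on the support of $\tau$. For each partition $\pi$ of $S$, the bound of Lemma S1 for $\tau_N$ is $p^{-cI_\pi(\tau)+o(1)}$.

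For a tuple $t=(I,J)$, let $v_t(g)$ be its indicator in $T_{\tau_N}(g)$. Let $\bar v_t$ be the average of $v_t(g)$ over $g$, and put $h_t(g)=v_t(g)-\bar v_t$. The statistic

$$\tilde T(g)=\sum_th_t(g)$$

has the same permutation $p$-value as $T_{\tau_N}$. Call $t$ *far* if the dependency graph has no edge between $I$ and $J$, and *near* otherwise.

**Step 2: far tuples.** We claim that, uniformly in $g$,

$$
E\Big\{\sum_{t\text{ far}}h_t(g)\Big\}^2\le p^{\beta+o(1)}. \tag{S2.2}
$$

The connected components of the graph induced on a far tuple form a partition $\pi\in\Pi(S)$. At most $p^{|\pi|+o(1)}$ tuples give a particular $\pi$: each component has one free coordinate, and each further coordinate is a neighbor of an earlier one. The components are independent and have exchangeable rows. Lemma S1 applies to $v_t(g')$ for each $g'$, and hence to $\bar v_t$. Therefore

$$
\sum_{t\text{ far}}E|h_t(g)|\le p^{\beta+o(1)}. \tag{S2.3}
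$$

Fix a far tuple $t$, and consider any far tuple $t'$. Let $A\subset S$ be the positions in those components of $t'$ that contain a coordinate equal or adjacent to a coordinate of $t$. Let $\varpi$ consist of the remaining components.

If $A$ is not mixed, one whole side of $t'$ is independent of its other side and of $t$ jointly. That side has exchangeable rows, and averaging over their order sends $h_{t'}(g)$ to zero. Thus $E\{h_t(g)h_{t'}(g)\}=0$.

If $A$ is mixed, at most $p^{|\varpi|+o(1)}$ tuples $t'$ give a particular pair $(A,\varpi)$. Condition on the columns of $t$ and on the columns of $t'$ in positions $A$. By Lemma S1, the conditional mean of $|h_{t'}(g)|$ is at most $p^{-cI_{\varpi\cup\{A\}}(\tau)+o(1)}$. By (S2.1), the sum of $E|h_t(g)h_{t'}(g)|$ over these $t'$ is at most $p^{o(1)}E|h_t(g)|$. Summing over $t$ with (S2.3) proves (S2.2).

**Step 3: near tuples.** We claim that

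$$
E\sum_{t\text{ near}}\bar v_t\le p^{\beta-1+o(1)}. \tag{S2.4}
$$

For a near tuple $(I,J)$, let $\pi_X$ be the partition of $S_X$ given by the components of $I$. Let $\pi_Y$ be the partition of $S_Y$ given by the components of $J$, after merging into one block all components adjacent to $I$. There is at least one such component. Put $\pi=\pi_X\cup\pi_Y\in\Pi(S)$. The merged block has no free coordinate, so at most $p^{|\pi|-1+o(1)}$ near tuples give a particular $\pi$.

The variable $\bar v_t$ vanishes unless $X_I$ and $Y_J$ have the empirical distributions prescribed by $\tau_N$. Apply Lemma S1 three times:

- to $X_I$;
- to $Y_J$, given $X_I$ and the merged block;
- to a uniformly random row permutation of $Y_J$, given the data.

By (1.3), the three information terms add up to $I_\pi(\tau)$. Hence $E\bar v_t\le p^{-cI_\pi(\tau)+o(1)}$, which proves (S2.4).

**Step 4: conclusion.** By (S1.1), $S$ is dependent under the quantized $P$. For large $p$, the restrictions to $S$ of the selected groups are therefore near tuples.

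Let $G$ count those restrictions that display $\tau_N$. Then $EG\ge p^{\theta-cD(\tau\|P_S)-o(1)}$. Each selected group is adjacent to at most $rm$ others, so $\operatorname{var}G\le(rm+1)EG$. Thus $G\ge3p^\mu$ with probability tending to one. Since

$$
\tilde T(\mathrm{id})\ge G+\sum_{t\text{ far}}h_t(\mathrm{id})-\sum_{t\text{ near}}\bar v_t,
$$

(S2.2) and (S2.4) show that $\tilde T(\mathrm{id})\ge2p^\mu$ with probability tending to one.

For a uniformly random $g$, use $\tilde T(g)\le\sum_{\rm far}h_t(g)+\sum_{\rm near}v_t(g)$. The same two estimates give

$$
\Pr\{\tilde T(g)\ge2p^\mu\}\le p^{\beta-2\mu+o(1)}+p^{\beta-1-\mu+o(1)}\le p^{-2\delta}
$$

for some $\delta>0$ and large $p$. By Markov's inequality, $\hat p_{\tau_N}\le p^{-\delta}$ with probability tending to one. The corresponding threshold in (3.2) is at least $(\log p)^{-C}$, so the test rejects. $\square$

### S3. Proof of Theorem 2

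Choose $P\in\mathcal P$ and $c$ with $\limsup n/\log p<c<c^*(P,\theta)$. Since a test may ignore observations, we may take $n=\lfloor c\log p\rfloor$. Put $Q=P_\xi\otimes P_\eta$.

We hide the dependent groups among *decoys*, which are groups lying entirely in $X$ or entirely in $Y$. The first lemma chooses their laws.

**Lemma S2.** *Let $S$ be dependent under $P$, and put $\Pi_0=\{\pi\in\Pi(S):I_\pi(P_S)<\infty\}$.*

*(i) Some $\pi\in\Pi_0$ satisfies $2\theta-|\pi|+cI_\pi(P_S)<0$.*

*(ii) There are weights $w_\pi\ge0$ with $\sum_{\pi\in\Pi_0}w_\pi\le1$, and laws $R_{\pi,B}$ equivalent to $P_B$ for $B\in\pi\in\Pi_0$, with the following property. Writing $R_\pi=\bigotimes_{B\in\pi}R_{\pi,B}$ and $\ell_\pi=\log(dP_S/dR_\pi)$,*

$$
\theta+\sum_\pi w_\pi(\theta-|\pi|)+c\log E_{P_S}\exp\Big(\sum_\pi w_\pi\ell_\pi\Big)<0. \tag{S3.1}
$$

*Proof.* The set $\Pi_0$ is nonempty, for otherwise $\tau=P_S$ would make every positive number sufficient.

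Let $\mathcal T$ be the convex set of laws whose density with respect to $P_S$ is bounded away from zero and infinity. Abbreviate $D(\tau)=D(\tau\|P_S)$. For $\tau\in\mathcal T$, the log-densities of $\tau$ and of its marginals relative to those of $P_S$ are bounded. Hence $I_\pi(\tau)=\infty$ for $\pi\notin\Pi_0$. For $\pi\in\Pi_0$, put $L_\pi=dP_S/d\bigotimes_{B\in\pi}P_B$. Then $\log L_\pi\in L^1(P_S)$ and

$$
I_\pi(\tau)-2D(\tau)=\int\log L_\pi\,d\tau-D(\tau)-\sum_{B\in\pi}D(\tau_B\|P_B). \tag{S3.2}
$$

The following functions are therefore finite and concave on $\mathcal T$:

$$
g_0(\tau)=\theta-cD(\tau),\qquad g_\pi(\tau)=2\theta-|\pi|+c\{I_\pi(\tau)-2D(\tau)\},\quad\pi\in\Pi_0 .
$$

Fix $c'\in(c,c^*(P,\theta))$, and let $\iota=\min_{\pi\in\Pi_0}I_\pi(P_S)>0$. Choose $\epsilon\in(0,1)$ with $\epsilon(r+1)<(c'-c)\iota$, and put $\delta=\epsilon\theta$. We claim that

$$
\min\Big\{g_0(\tau),\min_{\pi\in\Pi_0}g_\pi(\tau)\Big\}\le-\delta\quad\text{for all }\tau\in\mathcal T. \tag{S3.3}
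$$

Suppose this fails at $\tau$. Put $\lambda=(1-\epsilon)c/c'$ and $\tau'=\lambda\tau+(1-\lambda)P_S$. Convexity gives $c'D(\tau')\le(1-\epsilon)(\theta+\delta)<\theta$. For $\pi\in\Pi_0$, concavity gives

$$
2\theta-|\pi|+c'\{I_\pi(\tau')-2D(\tau')\}\ge(1-\epsilon)g_\pi(\tau)-\epsilon r+(c'-c)\iota>0 .
$$

For the other partitions, $I_\pi(\tau')=\infty$. So $c'$ is sufficient, a contradiction. This proves (S3.3). Taking $\tau=P_S$ there proves (i).

The set of vectors dominated coordinatewise by $(g_0(\tau),(g_\pi(\tau))_\pi)$ for some $\tau\in\mathcal T$ is convex. By (S3.3), it misses the open orthant of vectors with all entries above $-\delta$. A separating hyperplane gives nonnegative weights $w_0,(w_\pi)$, summing to one, with

$$
w_0g_0(\tau)+\sum_\pi w_\pi g_\pi(\tau)\le-\delta\quad\text{for all }\tau\in\mathcal T. \tag{S3.4}
$$

Choose $\kappa\in(0,1)$ with $-cr\log(1-\kappa)\le\delta/2$, and define

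$$
\mathcal U_B=\Big\{u\in L^1(P_B):u\ge\log\kappa,\ \int e^u\,dP_B\le1\Big\}.
$$

This set is convex, uniformly integrable and, by Fatou's lemma, closed. It is thus weakly compact. For $u=(u_{\pi,B})\in\prod_{\pi}\prod_{B\in\pi}\mathcal U_B$, put

$$
G(\tau,u)=\theta+\sum_\pi w_\pi(\theta-|\pi|)+c\Big[\sum_\pi w_\pi\int\Big(\log L_\pi-\sum_{B\in\pi}u_{\pi,B}\Big)d\tau-D(\tau)\Big].
$$

Given $\tau$, the choice $u_{\pi,B}=\log\{\kappa+(1-\kappa)d\tau_B/dP_B\}$ satisfies

$$\int u_{\pi,B}\,d\tau\ge D(\tau_B\|P_B)+\log(1-\kappa).$$

So $\min_uG(\tau,u)\le-\delta/2$ by (S3.2) and (S3.4).

The function $G$ is concave in $\tau$, and is affine and weakly continuous in $u$ on a compact convex set. Under these conditions, the minimax theorem of Fan (1953) gives $\min_u\sup_\tau G=\sup_\tau\min_uG$. Hence one $u$ satisfies $\sup_\tau G(\tau,u)\le-\delta/2$.

Add a nonnegative constant to each $u_{\pi,B}$ so that $R_{\pi,B}=e^{u_{\pi,B}}P_B$ is a probability measure. This does not increase $G$. Finally, for $f\in L^1(P_S)$,

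$$\sup_{\tau\in\mathcal T}\Big\{\int f\,d\tau-D(\tau)\Big\}=\log E_{P_S}e^f .$$

This is the Gibbs formula, and the supremum is approached by densities proportional to the exponentials of truncations of $f$. Taking $f=\sum_\pi w_\pi\ell_\pi$ gives (S3.1). $\square$

**Step 1: the two priors.** Form a finite list $\mathcal D$ of laws, each labeled by its side, $X$ or $Y$. It contains:

- every $R_{\pi,B}$ from Lemma S2, for every dependent $S$;
- every $P_B$ with $B$ nonempty and unmixed;
- all nonempty marginals of these laws.

Put $\lambda=1/(4r|\mathcal D|)$. For each member of $\mathcal D$, create an independent Poisson$(\lambda p)$ number of decoy groups with that law, on its side. Add $s$ groups, with law $P$ under the alternative and law $Q$ under the null. All groups are independent. Fill the remaining coordinates with the constant zero. Finally, permute the coordinates of $X$, and independently those of $Y$, uniformly at random.

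The decoys use at most $p/2$ coordinates with probability tending to one. On this event, given the Poisson counts and the permutations, the rows are i.i.d. with a dependency graph of degree less than $r$. Their law lies in $\mathcal A_p(\mathcal P,s,m)$ under the alternative and satisfies $\mathrm H_0$ under the null.

Averaging $\psi_p$ over the coordinate permutations gives a function $\varphi\in[0,1]$ of the multiset of side-labeled columns before padding. Set $\varphi=0$ if either side has more than $p$ columns. It suffices to show that the two expectations of $\varphi$ differ by $o(1)$.

**Step 2: replacing one group.** As in Lindeberg's method, change the $s$ groups from $Q$ to $P$ one at a time. At a given step, let $z=(z_1,\dots,z_r)$ be the columns of the group being changed, and let $\mathcal N$ be the multiset of all other columns.

Let $\mathsf T_i$ be the operator that adds the column $z_i$ to the argument of a function. These operators commute. Expanding $\prod_i\{1+(\mathsf T_i-1)\}$ gives

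$$
E_{\mathcal N}\,\varphi(\mathcal N+z)=\sum_{S\subset[r]}f_S(z_S),\qquad f_S(z_S)=E_{\mathcal N}\prod_{i\in S}(\mathsf T_i-1)\varphi(\mathcal N).
$$

Clearly $|f_S|\le2^r$. Since $P_S=Q_S$ unless $S$ is dependent, this step changes the expectation by

$$
\sum_{S\text{ dependent}}\int f_S\,d(P_S^{\otimes n}-Q_S^{\otimes n}). \tag{S3.5}
$$

We claim that, whenever $\pi\in\Pi(S)$ and each $R_B$ is a member of $\mathcal D$ on the side of $B$,

$$
\int f_S^2\,d\bigotimes_{B\in\pi}R_B^{\otimes n}\le Cp^{-|\pi|}. \tag{S3.6}
$$

We use the Fock space identity of Last and Penrose (2011, Theorem 1.1). For a square-integrable function $\Phi$ of a Poisson process with intensity $\Lambda$, it states that

$$
\operatorname{var}\Phi=\sum_{j\ge1}\frac1{j!}\int(E\Delta_{x_1}\cdots\Delta_{x_j}\Phi)^2\,d\Lambda^{\otimes j}, \tag{S3.7}
$$

where $\Delta_x$ is the change caused by adding the point $x$.

Regard each decoy group, with all its columns, as one point. These points form a Poisson process on a disjoint union of spaces, with intensity $\lambda pR^{\otimes n}$ on the space for $R\in\mathcal D$. Let $\Phi$ be $\varphi$ averaged over the other $s-1$ non-decoy groups. For every nonempty $B$,

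$$
\prod_{i\in B}(\mathsf T_i-1)=\sum_{\emptyset\ne B'\subset B}(-1)^{|B\setminus B'|}\Big(\prod_{i\in B'}\mathsf T_i-1\Big).
$$

Because $\mathcal D$ is closed under marginals, the operator in parentheses is $\Delta_x$ for the decoy point $x=z_{B'}$ of type $(R_B)_{B'}$. Multiply these identities over $B\in\pi$. This writes $f_S$ as a signed sum of at most $2^r$ terms of the form $E\Delta_{x_1}\cdots\Delta_{x_{|\pi|}}\Phi$. By (S3.7), each has squared norm at most $|\pi|!(\lambda p)^{-|\pi|}$ under the measure in (S3.6). This proves (S3.6), uniformly over the steps and the test.

**Step 3: the integral under $P$.** Fix a dependent $S$, and use the laws of Lemma S2. Define

$$
V_\pi=sp^{-|\pi|}\frac{dP_S^{\otimes n}}{dR_\pi^{\otimes n}},\qquad
H=s\int\min\Big(1,\min_{\pi\in\Pi_0}V_\pi\Big)dP_S^{\otimes n}.
$$

The minimum is at most $\prod_\pi V_\pi^{w_\pi}$. By (S3.1),

$$
H\le s^{1+\sum w_\pi}\,p^{-\sum w_\pi|\pi|}\Big\{E_{P_S}e^{\sum w_\pi\ell_\pi}\Big\}^n\to0 .
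$$

Split the sample space into sets $\Omega_0$ and $\Omega_\pi$, according to whether the minimum is attained by $1$ or by $V_\pi$. On $\Omega_0$,

$$s\int_{\Omega_0}|f_S|\,dP_S^{\otimes n}\le2^rH.$$

On $\Omega_\pi$, the Cauchy–Schwarz inequality and (S3.6) give

$$
s\int_{\Omega_\pi}|f_S|\,dP_S^{\otimes n}\le\Big(p^{|\pi|}\int f_S^2\,dR_\pi^{\otimes n}\Big)^{1/2}\Big(s\int_{\Omega_\pi}V_\pi\,dP_S^{\otimes n}\Big)^{1/2}\le C\sqrt H .
$$

Hence $s\int|f_S|\,dP_S^{\otimes n}\to0$.

**Step 4: the integral under $Q$.** Take $\pi$ from Lemma S2(i). Choose $\epsilon>0$ such that $2\theta-|\pi|+c\{I_\pi(P_S)+\epsilon\}<0$, and put $R=\bigotimes_{B\in\pi}P_B$. By (1.3), $D(Q_S\|R)\le I_\pi(P_S)$. By the law of large numbers, the set

$$
\Omega=\big\{dQ_S^{\otimes n}/dR^{\otimes n}\le e^{n\{I_\pi(P_S)+\epsilon\}}\big\}
$$

satisfies $Q_S^{\otimes n}(\Omega^c)\to0$.

The Cauchy–Schwarz inequality and (S3.6) give

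$$
s\int_\Omega|f_S|\,dQ_S^{\otimes n}\le C\big[s^2p^{-|\pi|}e^{n\{I_\pi(P_S)+\epsilon\}}\big]^{1/2}\to0 .
$$

On the complement, apply (S3.6) with the partition $\{S_X,S_Y\}$ and the laws $P_{S_X},P_{S_Y}$. This gives

$$
s\int_{\Omega^c}|f_S|\,dQ_S^{\otimes n}\le C\,\frac sp\,Q_S^{\otimes n}(\Omega^c)^{1/2}\to0 .
$$

Steps 3 and 4 show that (S3.5) is $o(1/s)$, uniformly over the $s$ replacements. Summing over them completes the proof. $\square$

### S4. Proof of Theorem 3

Averaging over the locations is equivalent to fixing them and averaging each of $A$ and $B$ over permutations of its columns. This preserves their means and does not increase their norms. We may thus assume that $A$ and $B$ are symmetric in the columns.

Let $E^{(j)}$ denote expectation when only the first $j$ groups have law $P$ and all other coordinates are independent. The separate laws of $\mathbf X$ and $\mathbf Y$ do not depend on $j$.

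Condition on the columns $\mathcal G$ of the first $j-1$ groups. Then $A$ is a symmetric function of $p'\ge p/2$ i.i.d. columns. Let $A_{S_X}$ be its component in the decomposition of Hoeffding (1948) on positions $S_X$ of the $j$th group. There are $\binom{p'}{|S_X|}$ mutually orthogonal components of this order, and they have equal norms. Hence

$$
E(\|A_{S_X}\|^2\mid\mathcal G)\le Cp^{-|S_X|}E(\|A\|^2\mid\mathcal G).
$$

The same holds for $B$. Integrating out the columns outside the first $j$ groups gives

$$
E^{(j)}\langle A,B\rangle-E^{(j-1)}\langle A,B\rangle=\sum_{\emptyset\ne S\subset[r]}E^{(j)}\langle A_{S_X},B_{S_Y}\rangle .
$$

Components of positive order have conditional mean zero, so a term vanishes unless $S$ is dependent. In that case $|S|\ge r_0(P)$, and the Cauchy–Schwarz inequality bounds the term by $Cp^{-r_0(P)/2}(E\|A\|^2E\|B\|^2)^{1/2}$. Summing over $j\le s$ proves (4.1).

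Now take $A=\tilde K/\|\tilde K\|_F$ and $B=\tilde L/\|\tilde L\|_F$. The U-centered matrices form the absolutely irreducible representation of the symmetric group indexed by $(n-2,2)$, of dimension $n(n-3)/2$. By Schur orthogonality and equivariance, $EZ_n=0$ and $EZ_n^2\le1$ when the two samples are independent. Applying (4.1) to $(A,B)$ and to $(A\otimes A,B\otimes B)$ gives

$$
|E_1Z_n|\le n\rho,\qquad E_1Z_n^2\le1+n^2\rho .
$$

Finally, $\Pr_1(Z_n>z)\le E_1(Z_n+z^{-1})^2/(z+z^{-1})^2$. If $n^2\rho\to0$, the right side is at most $(1+z^2)^{-1}+o(1)$. $\square$
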